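# Multiplicative Approximation of the Optimal Cost for Almost-sure Reachability in POMDPs with Positive Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study partially observable Markov decision processes (POMDPs) with target states and positive integer costs. The optimal cost is the least expected total cost of a strategy that reaches the target almost-surely. Chatterjee, Chmelík, Gupta and Kanodia showed that it can be double exponential, and approximated it with double-exponentially many rounds of value iteration. We compute it within a factor $1+\epsilon$ in time $(|G|/\epsilon)^{\mathrm{poly}(n)}$, where $|G|$ is the binary size of the POMDP and $n$ is the largest number of states that share an observation. It follows that (i) multiplicative approximation of the optimal cost is EXPTIME-complete, and (ii) for every fixed $n$ there is a fully polynomial-time approximation scheme. We make no assumption on mixing or on the quality of the observations. The algorithm returns the value, and not a strategy.

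## 1 Introduction

**POMDPs and total cost.** In a POMDP a controller steers a finite stochastic system whose state it sees only through observations. A basic task is to reach a target with probability 1 at the least expected total cost, denoted $\mathsf{optCost}$. Chatterjee, Chmelík, Gupta and Kanodia [7] proved that $\mathsf{optCost}$ cannot be approximated if costs may be negative, and that it can be approximated if they are positive.

**The horizon barrier.** They also showed that reaching the target may take double-exponentially many steps in expectation. Their algorithm unrolls the POMDP for a comparable number of steps. Grid and covering methods [10,14,17] take time polynomial in the horizon even when the number of hidden states is fixed. That is exponential in the input size when numbers are written in binary. In contrast, whether $\mathsf{optCost}$ is finite can be decided in exponential time [8]. We ask whether computing the cost really requires time polynomial in the horizon.

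**Our contributions.** The *width* of a POMDP is the largest number of states with the same observation. For positive costs and width $n$, we compute $\mathsf{optCost}$ within a factor $1+\epsilon$ in deterministic time $(|G|/\epsilon)^{\mathrm{poly}(n)}$ (Theorem 1). The horizon enters only through its logarithm. This has three consequences.

1. *(General POMDPs).* Multiplicative approximation of $\mathsf{optCost}$ is EXPTIME-complete. It is thus in the same class as deciding whether $\mathsf{optCost}$ is finite.
2. *(Bounded width).* For every fixed width there is a fully polynomial-time approximation scheme (FPTAS). The numbers of states, observations and actions are unrestricted.
3. *(Discounting).* For every fixed width and costs in $[0,1]$, the normalized discounted value can be approximated within $\epsilon$ in time polynomial in $1/\epsilon$ and the input size, with the discount factor written in binary.

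All three results concern the value. The problem in [7] also asks for a strategy, and we do not construct one. We do not address additive approximation of $\mathsf{optCost}$. The exponents are large and we claim no practical benefit.

*Comparison with earlier work.* The heuristic algorithms for Goal-POMDPs [6,13] do not come with a bound of this kind. The safety value is approximable [3], and the unconstrained reachability value is not [18]. Other positive results assume structure: informative observations [12], revelation of the state [1], or posterior determinism [11]. We know of no earlier approximation algorithm for unrestricted POMDPs of fixed width whose running time is polylogarithmic in the horizon.

*Technique.* Rounding the belief fails for two reasons. The errors add up over the horizon, and a tiny correlation in the belief may be the controller's only source of information. We proceed by induction on the rank of products of transition matrices. The main step shows that a strategy can be interrupted and then resumed almost exactly, by replaying its own loops (Section 3). As a result, a small rate of interruptions has an analytic effect, and can be removed by extrapolation. This justifies a relaxation of the POMDP (Section 4) and lets us solve it (Section 5).

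We borrow several ideas. Garbling and the decomposition of inhomogeneous chains are due to Blackwell [4,5]. The induction on rank is in the spirit of factorization forests [22] and of Steinberger's analysis of bounded-width programs [23]. The resumption is a matrix form of a Bernoulli factory [15]. We also use barycentric spanners [2], linear programs with polynomial test functions [21], and smoothing of subsolutions as in Krylov [16].

## 2 Definitions

**POMDPs.** We use the model of [7]. Probabilities are rational, each state carries an observation, target states are absorbing and free, and all other costs are positive integers. Let the width be at most $n\ge2$.

We use the following facts from [7,8]. The almost-sure winning belief-supports, and the *allowed* actions that stay among them, can be computed in time $\mathrm{poly}(|G|,2^n)$. Almost-sure winning strategies play only allowed actions. Playing allowed actions uniformly at random reaches the target almost-surely from every state of a winning support. This strategy induces a Markov chain with at most $|G|2^n$ states, so its expected cost is at most a computable number $\mathcal U$ with $\log\mathcal U\le\mathrm{poly}(|G|,2^n)$.

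**Experiments.** Fix a finite set of visible *modes*, of which two, $\mathsf{fail}$ and $\mathsf{done}$, are terminal. An *experiment* from a mode is a finite family $A=(A_o)$ of nonnegative $n\times n$ matrices whose sum is stochastic. Each label $o$ carries a mode. The entry $A_o(s,s')$ is the probability of seeing $o$ and moving from hidden state $s$ to $s'$.

Experiments can be composed into trees, mixed, and *garbled*, that is, relabelled at random without changing modes. We write $\oplus$ for a mixture that keeps the labels disjoint. Put $|M|=\frac1n\sum_{s,s'}|M(s,s')|$. The distance between $A$ and $A'$ is $\sum_o|A_o-A'_o|$. In an inequality between matrices or experiments, the order and the absolute values are entrywise. The $k$-th singular value is $s_k$.

An experiment is *$H$-tame* if it fails with probability at least $1/H$ from every state, and any two entries in the same row or column of an outcome are within a factor $H$. Composition, mixing and garbling preserve this property.

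**Systems.** A *system* has an initial mode and, for each nonterminal mode, finitely many $H/4$-tame experiments called *actions*. One of the actions always terminates. The value $\mathsf{val}$ is the infimum of the failure probability over finite trees of actions with terminal leaves, from the uniform hidden state.

**Lemma 1.** *In time $\mathrm{poly}(|G|,2^n,1/\epsilon)$ we can either determine that $\mathsf{optCost}$ is $0$ or $\infty$, or construct a system and a number $\xi$ with $\mathsf{val}=(1\pm O(\epsilon))\,\xi\cdot\mathsf{optCost}$.*

*Proof.* The modes are the winning supports, with states duplicated so that each has $n$ hidden states. An extra initial mode draws the initial state. The actions are the allowed actions and a *stop* action, which charges $\mathcal U$ outside the target. Every stopping strategy costs at least $\mathsf{optCost}$, since the uniform strategy could take over.

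Forcing a stop at time $t=\lceil\mathcal U/\epsilon\rceil$ raises the cost of each play by a factor at most $1+\epsilon$, since a play outside the target has then paid at least $t$. Choose $\xi$ with $\xi(tc_{\max}+\mathcal U)=\epsilon<1/2$. Replace each cost $c$ by failure with probability $\xi c$. Stopping at time $t$ shows that the value is at most $(1+\epsilon)\xi\,\mathsf{optCost}$. Conversely, a play of cost $x$, whose stopped version costs $x'$, fails with probability at least $1-e^{-\xi x}\ge(1-2\epsilon)\xi x'$.

To obtain tameness, mix each action with probability $\vartheta$ with an experiment that has constant positive matrices and fails with probability $1/2$. The value from every belief is at most $\epsilon$, so this cannot lower the value. It raises the value by at most $(t+2)\vartheta$. A number $\vartheta$ with $\mathrm{poly}(|G|,2^n,1/\epsilon)$ bits suffices. ∎

**Parameters.** Let $N$ be the size of the system plus $\log H+1/\epsilon$.

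- $C$ denotes a quantity bounded by $2^{\mathrm{poly}(n)}$. From now on $O(\cdot)$ hides $C$.
- $B$ is a precision parameter with $CN\le B\le N^{\mathrm{poly}(n)}$, and $\rho=B^{-10}$.
- $K$ denotes a quantity bounded by $B^{\mathrm{poly}(n)}$. Both $O_K(\cdot)$ and $\lesssim$ hide $K$.

The values of $C$ and $K$ may change between occurrences. They never depend on the rates $\eta,\delta$ introduced below.

A quantity is *negligible* if it is at most $2^{-CB}$, with $C$ as large as the context requires. A subroutine is run with precision $CB$, so that its errors are negligible for its caller. Subroutines nest to depth $O(n)$, so $B$ stays in its range. We identify experiments at negligible distance. By tameness a tree has expected depth at most $H$, and can be cut at depth $2^B$.

**Legal experiments.** If $U,U'$ have the same labels and $|U-U'|\le U$, we call $U+\delta(U-U')$ a *$\delta$-stretch*. *Legal* experiments and their *levels* are defined as follows.

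- Actions have level 0.
- Composition, mixing and garbling take the largest level of their arguments.
- A $\delta$-stretch adds $\delta$ to the level.
- A *rounding*, meaning a negligible perturbation, adds $\delta_0=2^{-B_0/2}$, where $B_0$ is the outermost precision.

All levels are multiples of $\delta_0$ and stay below $1/10$. A rounding restores row sums through a failure outcome. It also drops outcomes whose entry ratios have grown by more than a factor $1+\delta_0$; these have negligible mass. Thus legal experiments are $H$-tame. Rounding keeps all explicit numbers short.

**Two tools.** The first expresses most vectors of a distribution as bounded combinations of the others.

**Lemma 2.** *Let $x_o\in\mathbb R^d$ have masses $p_o>0$. The labels can be split into layers $1,2,\dots$ as follows. If $q_i$ is the mass of the layers from $i$ on, then $q_{i+1}\le q_i/2$. Every $o$ in layer $i$ satisfies $x_o=\sum_{o'}Z(o')p_{o'}x_{o'}$, where $Z$ is supported on the layers from $i$ on and $|Z|\le\ell(o):=2d/q_i$.*

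*Proof.* Let the remaining labels have mass $q$. In the set $\{\sum Z(o)p_ox_o:|Z|\le1\}$ choose a basis of its span with maximal determinant. The coordinate functions $\varphi_j$ are bounded by 1 on this set, so $\sum p_o|\varphi_j(x_o)|\le1$. Hence half of the mass satisfies $\sum_j|\varphi_j(x_o)|\le2d/q$. These labels form the next layer. ∎

If the masses sum to at most 1 and $d\le C$, then $\sum p_o\min(1,\ell(o)a)\lesssim a$ for $a\ge2^{-B}$.

A family $(\sigma_\lambda)$ is *smooth for $\sigma$ with radius $r$* if the following hold. Its entries are polynomials in $\lambda$, and $\sigma_0=\sigma$. It may have additional labels, called *quits*, on which $\sigma$ is zero. For complex $|\lambda|\le r$ we have $|\sigma_\lambda|\le2\sigma$ on the labels of $\sigma$, and the quits have total size at most $2^{CB}$.

**Lemma 3.** *For such a family and $\eta\le r/K$ there are mixtures $A^\pm$ of the $\sigma_\lambda$ with $\lambda\in[\eta,\rho r]$, and $0\le\alpha\le K\eta/r$, such that $\sigma=(1+\alpha)A^+-\alpha A^-$. On the labels of $\sigma$ we have $|A^\pm-\sigma|\le3\rho\sigma$.*

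*Proof.* On $[0,\rho r]$ the Taylor polynomial of degree $h=CB$ has negligible error. Interpolate at the Chebyshev extrema of $[\eta,\rho r]$ and evaluate at 0. The coefficients sum to 1. Their absolute values sum to $T_h(1+2\eta/(\rho r-\eta))\le1+K\eta/r$, where $T_h$ is the Chebyshev polynomial [20]. Group the coefficients by sign. The last assertion is Schwarz's lemma. ∎

## 3 Resuming an Interrupted Strategy

**Intuitive proof idea.** While a product of transition matrices keeps rank $k$, the hidden state moves inside $k$ almost closed classes. The position inside a class is soon forgotten, but the class is not. A play visits few coarse types of beliefs, so it consists mostly of loops, and an average loop rarely changes the class. After an interruption we can therefore afford many extra loops. We use them to estimate the bias caused by the interruption, and we cancel this bias by rejection sampling.

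### 3.1 Trees of rank $k$

Let $\sigma$ be a finite tree of tame experiments. Write $X_{v,w}$ for the product of the matrices from node $v$ to node $w$, $M_v$ for the product from the root, and $p_v=|M_v|$. The numbers $p_v$ define a probability $\mathbb P$ on paths.

We call $\sigma$ a *$k$-tree* if every edge into an inner node has rank at most $k$, and $s_k(M_v)\ge2^{-B}p_v$ at every inner node $v$. Let $V_v$ be the row space of the edge into $v$. We fix a $k$-tree for the rest of this section.

**Densities.** Fix a row index, and let $b_v>0$ be that row of $M_v$. Everything below is defined, and asserted, for each row index. Put $\|y\|_v=\max_s|y(s)|/b_v(s)$. If $y$ has density $f$ with respect to $b_v$, then $yX_{v,w}$ has density $\Phi_{v,w}f$ with respect to $b_w$, where
$$\Phi_{v,w}(s',s)=b_v(s)X_{v,w}(s,s')/b_w(s')$$
is stochastic. Write $\Phi_w$ when $v$ is the parent of $w$.

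Let $\mathrm{vol}(\Phi)=\max_I\sum_J|\det\Phi_{I,J}|$, over sets $I,J$ of size $k$. This is submultiplicative by the Cauchy–Binet formula, and it is at most 1 for stochastic matrices.

For inner $w$ of depth at least 2, the matrix $\Phi_w$ has rank $k$. Call the elements of a maximizing set $I$ the *pure states* of $w$, indexed by $\theta\le k$. Write $\Phi_w=m_w\pi_w$, where $\pi_w$ consists of the rows of the pure states. The rows of $m_w$ sum to 1, and $|m_w|\le1$ by maximality. Define the impurity
$$e_w(s,\theta)=\sum_{\theta'}\bigl|m_w(s,\theta')-\mathbf 1_{\theta=\theta'}\bigr|.$$

For inner $w$ of depth at least 3 with parent $v$, let $\gamma_w$ be the sum of $1-\mathrm{vol}(\Phi_w\Phi_v)$ over all row indices. At other nodes put $\gamma_w=0$. Let $\gamma(v,w)$ be the sum of $\gamma$ over the nodes after $v$ up to $w$.

**Lemma 4.** *The sum of $\gamma$ along any path is at most $K$. The pure states can be ordered so that, for every inner $v$ of depth at least 2 and every inner $w$ below it,*
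$$\Phi_{v,w}=m_w\pi,\qquad \sum_s\pi(\theta,s)\,e_v(s,\theta)\le C\gamma(v,w),\tag{1}$$
*where $\pi$ consists of the rows of $\Phi_{v,w}$ at the pure states of $w$.*

*Proof.* By tameness and the bound on $s_k$, the product of the $\Phi$'s up to an inner node has volume at least $2^{-K}$. Group its factors in pairs, in both possible ways. This gives the first assertion.

Let $w$ be a child of $v$, and put $\gamma=\gamma_w$, which we may assume to be small. With $P=\pi_wm_v$ we have $\mathrm{vol}(\Phi_w\Phi_v)=|\det P|\,\mathrm{vol}(\Phi_v)$. Hence $\mathrm{vol}(\Phi_v)\ge1-\gamma$ and $|\det P|\ge1-\gamma$.

The volume of $\Phi_v$ is at most the probability that independent samples from the rows of $\pi_v$ are distinct. So if $\pi_v(\theta,s)\ge1/n$, the other entries of column $s$ of $\pi_v$ are at most $n\gamma$. Nonnegativity of column $s$ of $\Phi_v$ then gives $m_v(\cdot,\theta)\ge-C\gamma$.

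Thus $P$ has row sums 1 and entries at least $-C\gamma$. By Hadamard's inequality it is within $C\gamma$ of a permutation matrix. Order the pure states of $w$ to make this the identity. Together with $-C\gamma\le m_v\le1$, this gives (1) for one step.

For longer paths, let $\beta$ be the left side of the inequality in (1). Then $\Phi_{v,w}e_v(\cdot,\theta)\le\beta+(k+1)e_w(\cdot,\theta)$. Apply the one-step bound to the next edge and use induction. ∎

**Prices and windows.** Each node carries a *price* in $[0,2^{CB}]$, and the expected total price of a path is at most 1. Let $W_v$ be the conditional expectation of the total price given $v$. Let $\overline W_v\ge1$ be the least power of two that bounds $W$ on the path up to $v$. By the maximal inequality, the final value of $\overline W$ has conditional expectation at most $K\overline W_v$. The *window* of $v$ is the pair $(\lfloor\gamma(\mathrm{root},v)/\rho\rfloor,\overline W_v)$.

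Auxiliary experiments also have a price, specified in Sections 4 and 5. We use only three properties. The price is additive along compositions. It is monotone and homogeneous in the starting matrix. Following $\sigma$ from $M_v/p_v$ costs the expected remaining price.

**Cells.** The *cell* $c$ of an inner node $v$ records its mode, window and pure states, together with:

- a rounding $M_c$ of $M_v/p_v$ within a factor $1\pm\rho$;
- a rounding $m$ of $m_v$ within $\rho$;
- a rounding $e$ of $e_v$ with $e_v\le e\le2e_v+2^{-B}$.

At depths 0 and 1 only the mode, the window and $M_c$ are recorded, and these cells are not used as endpoints of the transfers below. There are at most $K$ cells, and they can be listed without knowing $\sigma$.

Let $b$ be the chosen row of $M_c$, and let $m_\theta$ be the columns of $m$. Put
$$D_\theta=\{s:e(s,\theta)\le1/2\},\qquad g=\min_\theta e(\cdot,\theta).$$
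The sets $D_\theta$ are disjoint. Norms at a cell are sup norms of densities with respect to $b$.

### 3.2 Transfers and resets

A *transfer* from $c$ to $c'$ is an experiment with one distinguished outcome $S$, in the mode of $c'$. Its other outcomes are quits. We write $S[f]$ for its action on densities, and use primes for the data of $c'$. For $\kappa\ge2^{-B}$, it is *$\kappa$-good* if for all $\theta$:

- **(T1)** $S[g]\le\kappa$.
- **(T2)** $S[\mathbf 1_{D_\theta}]\lesssim g'+\kappa$ outside $D'_\theta$.
- **(T3)** $S$ carries all but a fraction $\kappa$ of the $b$-mass of $D_\theta$ into $D'_\theta$.
- **(T4)** $S[m_\theta]=m'_\theta+O(\rho)$. Moreover $S[f]=\sum_\theta a_\theta m'_\theta+O(\rho\|f\|)$, where $a_\theta$ is the value of $S[f]$ at the $\theta$-th pure state.
- **(T5)** Its price from $M_c$ is at most $\kappa\overline W$.

Once the hidden constants are fixed, these are linear inequalities. Conditions (T1)–(T3) bound nonnegative linear functions of the outcomes. By (T4), $S$ has norm $1+O(\rho)$. A transfer from $c$ to $c$ is a *loop*.

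**Lemma 5.** *Let $\kappa\le1/K$. Let $R$ be a product of $j=CB$ loops at $c$, each a product of at most two $\kappa$-good transfers. Then $s_{k+1}(R)$ is negligible, and $R=\Pi+O_K(\kappa)$ for an idempotent $\Pi$ of rank $k$. Moreover,*
$$\Lambda\Pi=\Pi+O_K(\kappa)\tag{2}$$
*for every loop $\Lambda$ at $c$ that is a product of at most $B^2$ $\kappa$-good transfers.*

*Proof.* All partial products have norm at most 2. We first show that $\Lambda R-R=O_K(\kappa)$. Take a density $f$ with $\|f\|\le1$. If $f$ vanishes on every $D_\theta$, then $|f|\le2g$, and both images are $O(\kappa)$ by (T1).

Suppose that $f$ is supported on $D_\theta$. A good transfer sends it to a part on $D'_\theta$ and a *leak* outside. By (T3) the first part has the same mass, up to $\kappa b(D_\theta)$. By (T2) the leak is $O_K(g'+\kappa)$, so by (T1) it is $O_K(\kappa)$ after one more transfer. Also $b'(D'_\theta)=O(b(D_\theta))$ along the whole product, by (T1) and (T4).

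Hence $\Lambda[f]-f$ is a leak plus a density $d_0$ on $D_\theta$ of mean $O_K(\kappa)$. Let $d_{i+1}$ be the part on $D_\theta$ of the image of $d_i$ under the next loop of $R$. The means stay $O_K(\kappa)$. By (T4), and (T2) at the other pure states, $d_{i+1}$ is a multiple of $m_\theta$ up to $O(\rho\|d_i\|)$. Since $m_\theta\ge1/3$ on $D_\theta$, we obtain
$$\|d_{i+1}\|\le O_K(\kappa)+\|d_i\|/2.$$
Therefore $d_j$ and the last leak are $O_K(\kappa)$. The earlier leaks contribute $O_K(\kappa)$ as above. This proves the claim.

Taking $\Lambda=R$ gives $R^2-R=O_K(\kappa)$. Let $\Pi$ be the spectral projection of $R$ for the disc $|z-1|<1/2$. Then $R-\Pi=O_K(\kappa)$, and (2) follows. By (T4), $R$ almost fixes the span of the $m_\theta$ and maps everything close to it, so $\Pi$ has rank $k$. Finally, each loop is within $O(\rho)$ of rank $k$, so its $(k+1)$-st exterior power has norm at most $1/2$. These norms multiply. ∎

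We call $R$ a *reset*. By (1), the normalized matrix $(p_v/p_w)X_{v,w}$ satisfies (T4) when $v$ and $w$ lie in one window. Any product $Y$ of at most $B^2$ matrices that satisfy (T4), along a closed sequence of cells, has
$$\Pi Y\Pi=\Pi+O(B^2\rho).\tag{3}$$

### 3.3 Transfers supplied by the tree

Let $y_z$ be the vector with density $m_z(\cdot,\theta)\mathbf 1_{D_\theta}$ with respect to $b_z$, and let $\mu_z$ be its mass. For an inner child $w$ of $z$, (1) gives $y_zX_{z,w}\ge(1-C\gamma_w)y_w$. Hence
$$Q(w\mid z)=(1-C\gamma_w)\mu_w/\mu_z$$
defines a subprobability measure on paths inside a window. There is one such measure for each $\theta$ and each row index.

Inside a window, $Q(z'\mid z)=(1\pm C\rho)\mu_{z'}/\mu_z$. The ratio $\nu_z=\mu_z/p_z$ is determined by the cell of $z$, up to a constant factor. Summing over the first visits to a cell $c'$ gives
$$\mathbb P(\text{visit }c'\mid z)\ge\tfrac12\ \Rightarrow\ \nu_{c'}\le C\nu_z,\qquad Q(\text{visit }c'\mid z)\ge\tfrac12\ \Rightarrow\ \nu_z\le C\nu_{c'}.\tag{4}$$

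The *tail* from $z$ to $c'$ follows $\sigma$ until the first visit to $c'$ strictly after $z$. If there is none, it quits at a leaf. For inner $z$ in the window of $c'$, define its cost
$$t(z,c')=2^{-B}+\max_Q Q(\text{no visit}\mid z)+\mathbb E\Bigl[\sum_{z'}(\gamma_{z'}+\lambda_0\kappa_{z'})+\frac{\text{price of the tail}}{\overline W}\Bigm|z\Bigr].$$
The maximum includes $\mathbb P$, and the missing mass of $Q$ counts as no visit. The sum stops at the visit, or on leaving the window. For all other $z$ put $t(z,c')=1+W_z/\overline W$, where $\overline W$ belongs to $c'$.

The numbers $\kappa_{z'}\in[0,1]$ are defined in Lemma 7, and they are counted only at least three steps below $z$. We take $\lambda_0=0$ in Section 4, and a sufficiently small $\lambda_0=1/K$ in Section 5.

A *finishing experiment* for a cell has only quits, and has price at most $10\overline W$. At a leaf, finishing means stopping.

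**Lemma 6.** *Let $t=t(z,c')\le\rho$.*

*(a) The tail from $z$ to $c'$ is $O(t)$-good. The children $w$ of $z$ satisfy $\mathbb E[t(w,c');\,w\notin c'\mid z]=O(t)$.*

*(b) Let $\rho^4\le r\le\rho$, and consider the following "detour". Play the step at $z$. At a child $w$ with $t(w,c')\le r$, apply a $\kappa'_w$-good transfer to $c'$. At a child in $c'$ we may do nothing instead, and we do nothing if its cost exceeds $r$. At all other children, finish. The detour satisfies (T1)–(T3) and (T5) with parameter $O_K(t+\mathbb E\kappa'_w)$. It satisfies (T4) if $t\le\rho r$.*

*Proof.* (a) Up to the rounding of the cells, the tail acts on densities as the $\mathbb P$-average of $\Phi_{z,z'}$ over the first visits $z'$. So (1) gives (T1) and (T4).

For $\theta'\ne\theta$ we have $e_z(\cdot,\theta')\ge1$ on $D_\theta$. Hence (1) gives $\Phi_{z,z'}\mathbf 1_{D_\theta}=a\,m_{z'}(\cdot,\theta)+O(\gamma(z,z'))$ with $0\le a\le1$. Outside $D'_\theta$ we have $|m_{z'}(\cdot,\theta)|\le2g'$, which gives (T2). The mass of $y_z$ delivered to $D'_\theta$ is at least $\mu_zQ(\text{visit}\mid z)$, which gives (T3). Condition (T5) is immediate.

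For a child $w\notin c'$, the terms of $t(w,c')$ taken under $\mathbb P$ average to $O(t)$. For the terms under $Q$ we may assume $\mathbb P(\text{visit}\mid w)\ge1/2$. Then $\mathbb P(w\mid z)\le CQ(w\mid z)$ by (4), so these terms also average to $O(t)$.

(b) By (a), the children at which we finish have probability $O(t/r)$, and their price is $O(t\overline W/r)$. Conditions (T1), (T2), (T4) and (T5) follow by composing the one-step estimates above with the transfers.

For (T3), note that by (4) the paths through a child $w$ that visit $c'$ have $Q$-mass $O(\mathbb P(w\mid z))$. So the children at which we finish have $Q$-mass $O(t/r)$. A child at which we apply a transfer has $Q(w\mid z)=O(\mathbb P(w\mid z))$, and loses a fraction $O(\kappa'_w)$ of that mass. ∎

### 3.4 The resumption lemma

Fix a length, one or two, and cut the tree into *slots* of that many steps. Slots start at the depths in one residue class. The slot at $v$ is the experiment $X=(X_w)$ with $X_w=X_{v,w}$.

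Each slot comes with a *variant*. This is an experiment $X'$ with the same labels, such that $|X'-X|\le3\rho X$ and the rows of $X'_w$ lie in $V_w$ for inner $w$.

We assume that we have *advice*: a finishing experiment for every node, and an $O(t(z,c'))$-good transfer whenever $t(z,c')\le\rho$.

**Lemma 7.** *There are numbers $\kappa_w\in[0,1]$ at the ends of the slots, with averages $\bar\kappa_v=\mathbb E[\kappa_w\mid v]$, such that the following hold.*

*(a) From every node, the expected remaining sum of the $\kappa_w$ is at most $K$.*

*(b) For every slot there is an experiment $G$ with labels $w$ and quits, built from steps of $\sigma$, variants and advice. The rows of $G_w$ lie in $V_w$, the price of $G$ is $O_K(\bar\kappa_v\overline W_v)$, and*
$$\|y(G_w+X'_w-2X_w)\|_w\lesssim\kappa_w\|y\|_v\qquad(y\in V_v).$$

*Proof.* For slots that start at depth at most 2, put $\kappa_w=1$ and let $G$ finish. Otherwise let $u$ be the parent of $v$, and let $c^-$ and $c$ be their cells.

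*Local costs.* Let $z_i$ be the node $i$ steps ahead, and let $z^*$ be the first visit to $c^-$ after $v$. Terms for nodes that do not exist are zero. Put
$$a_u=\mathbb E\Bigl[\sum_{i=0}^3t(z_i,c^-)\Bigm|u\Bigr],\qquad a'_v=a_u+\mathbb E\Bigl[\sum_{i=0}^2t(z_i,c^-)+t(z^*,c)\Bigm|v\Bigr].$$
If $a'_v>1/K$, again put $\kappa_w=1$ and finish.

Otherwise the advice gives a loop at $c^-$ of cost $O(a_u)$. It also gives transfers $S$ from $c$ to $c^-$, and $S'$ from $c^-$ to $c$, of cost $O(a'_v)$. Let $R^-$ and $R$ be the resets obtained as powers of that loop and of $SS'$. Let $\Pi^-$ and $\Pi$ be their idempotents.

*Trials.* We use four kinds of trials. Each is an iterated detour to $c^-$, with powers of $\rho$ as thresholds.

1. Play the step at $u$.
2. Play the step at $u$, and then the slot of the child reached.
3. Do the same, with the variant of that slot.
4. Play the slot at $v$.

A label is *marked* if every node on the way is below its threshold. Write $S_w$ for the transfer to $c^-$ that follows a marked label $w$. Unmarked labels have probability $O_K(a_u)$ in trials 1–3, and $O_K(a'_v)$ in trial 4.

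By Lemma 6(b), trials 1–3 are $O_K(a_u)$-good loops at $c^-$. Here we use that replacing $X$ by $X'$ at most doubles a nonnegative linear function. Trial 4 is an $O_K(a'_v)$-good transfer, and we close it to a loop at $c$ by appending $R^-S'$.

For each kind, apply Lemma 2 to the marked labels. The masses are the conditional probabilities. The vector of a label is $(1,\text{its matrix divided by its mass})$, where the matrix includes the transfer to $c^-$. This gives numbers $\ell_1(v),\ell_2(w),\ell_3(w),\ell_4(w)$. The first three layerings depend on $u$ only.

A *shell* $\Omega$ consists of the labels $w$ below $v$ that are marked in kinds 2–4 and have the same three layers. Let $q_\Omega=\mathbb P(\Omega\mid v)$, and put
$$\kappa^0_w=\min\bigl\{1,\ (\ell_1(v)+\ell_2(w)+\ell_3(w))\,a_u+(\ell_4(w)+1/q_\Omega)\,a'_v\bigr\}.$$
Labels in no shell get $\kappa^0_w=1$. Define $\kappa_w=\min\{1,\kappa^0_w+\mathbb E[\kappa^0\mid v]\}$.

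When $\lambda_0>0$ the slots have length one. Then $\kappa_w$ depends only on values of $\kappa$ at greater depth, so the definition is a backward induction.

*Proof of (a).* Only $K$ shells can have $\kappa^0<1$. By Lemma 2 it suffices to bound $\sum p_ua_u+\sum p_va'_v$ over a subtree, normalized to mass 1.

Fix the pair of cells and one term of these sums, with target $c'$. Each node $z$ at which this term is evaluated is, or follows, a visit to $c'$. On a path, at most four such nodes lie between consecutive visits, or after the last one. So each edge belongs to at most four of their tails, and each path misses $c'$ at most four times. The terms under $\mathbb P$ therefore sum to $O(1+\lambda_0\mathbb E\sum\kappa)$.

For the terms under $Q$ we may assume $\mathbb P(\text{visit}\mid z)\ge1/2$. Then $p_z\le C\mu_z/\nu_{c'}$ by (4). The same counting under $Q$, started at the first visits to $c'$, gives $\sum\mu_zQ(\text{no visit}\mid z)\le C\nu_{c'}$.

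Summing over the pairs of cells gives $\mathbb E\sum\kappa\le K+K\lambda_0\mathbb E\sum\kappa$. This proves (a) for small $\lambda_0$.

*Estimators.* For (b), let $G$ finish if $\bar\kappa_v>1/K$. Otherwise we generate only the shells with $\kappa^0\le1/K$. For the other labels $G_w=0$, and the claimed bound is trivial.

Fix a marked label $o$ of a trial, and its function $Z$ from Lemma 2. Write $\Pi$ and $a$ for the idempotent and the cost that belong to this trial. Let $P_o$ be the normalized matrix of $o$, multiplied by $\Pi$ on both sides. By (3), $P_o=\Pi+O(B^2\rho)$.

A *batch* consists of $h=CB\ell(o)$ trials, separated by resets, and reports the mean $\bar Z$ of $Z$. By (2) and Lemma 2, the sum of its outcome matrices weighted by $\bar Z$ is $P_o+O_K(ha)$. We say that the batch *estimates* $P_o$.

To see that $\bar Z$ is concentrated, weight the outcomes of one trial by $e^{\zeta Z}$, where $|\zeta|\le1/\ell(o)$. Their sum is
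$$\Pi+\zeta P_o+O(\zeta^2\ell(o))+O_K(a).$$
Use the equivalent norm $\|y\Pi\|+\|y-y\Pi\|$, in which $\Pi$ has norm 1, and take $\zeta=\pm1/(C\ell(o))$. The outcome matrices are nonnegative, so Chernoff's argument applies. It shows that the outcomes with $|\bar Z-1|>0.01$ have negligible total norm. We clip $\bar Z$ to that range.

Products of reports of consecutive batches estimate products of matrices. The inverse of $P_o$ on the range of $\Pi$ is estimated by $\sum_{i\le CB}\prod_{i'\le i}(1-\bar Z_{i'})$, which is its Neumann series. The average of $P_w$ over a shell is estimated in the same way, with $Z=\mathbf 1_\Omega/q_\Omega$. A batch of kind 1–3 is run from $c$ by placing $RS$ before it and $S'R$ after it.

*An identity.* Put $Y=(p_u/p_v)S\Pi^-X_{u,v}$ and $S_w^+=S_w\Pi^-S'$. The four kinds estimate
$$P_1=\Pi Y\Pi,\qquad P_2=\tfrac{p_v}{p_w}\Pi YX_wS_w^+\Pi,\qquad P_3=\tfrac{p_v}{p_w}\Pi YX'_wS_w^+\Pi,\qquad P_4=\tfrac{p_v}{p_w}\Pi X_wS_w^+\Pi.$$
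For $P_1$ we used (2) to remove the final loop $S\Pi^-S'$. All four are invertible on the range of $\Pi$. Hence $\Pi$ is injective on $V_v$, and $S_w^+\Pi$ is injective on $V_w$. For $y\in V_v$ it follows that $y=y\Pi P_1^{-1}Y$, and that
$$y(2X_w-X'_w)=y\Pi\,P_1^{-1}(2P_2-P_3)P_4^{-1}\,X_w.\tag{5}$$
Indeed, both sides of (5) lie in $V_w$, and they agree after multiplication by $S_w^+\Pi$.

*One attempt.* Apply $R$, and choose a generated shell $\Omega$ with probability $q_\Omega$. With the remaining probability, reject. Let $\bar P$ be the average of $P_4$ over $\Omega$. Run batches that estimate
$$P_1^{-1}(2P_2-P_3)P_4^{-1}\bar P.$$
The same batches serve every $w\in\Omega$, and give a report $Z_w\in[1/2,3/2]$.

Now repeat trial 4, separated by resets, until its slot produces a label $w\in\Omega$. At that moment, accept $w$ with probability $Z_w/2$. Otherwise complete the trial, apply $R$, and reject.

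One unsuccessful trial has matrix $\Pi-q_\Omega\bar P+O_K(a'_v)$. The geometric sum of its powers is $q_\Omega^{-1}(\bar P^{-1}+O_K(a'_v/q_\Omega))$ on the range of $\Pi$. By (5), the matrix for accepting $w$ acts on $V_v$ as $\frac12(2X_w-X'_w)$, with error $O_K(\kappa^0_w)$.

If the accepted trials were also completed, the whole attempt would have matrix $\Pi+O_K(\bar\kappa_v)$. The accepted part would contribute $\frac12\Pi+O_K(\bar\kappa_v)$. This follows from (2), applied to the detours through $X$ and $X'$, because the labels not generated have probability $O_K(\bar\kappa_v)$. So rejection has matrix $\frac12\Pi+O_K(\bar\kappa_v)$.

Let $G$ repeat attempts until one accepts. Summing the geometric series gives the bound in (b). Adding the prices of the trials gives the bound on the price. We cut off after $CB$ attempts, and after $CB/q_\Omega$ waiting trials, with negligible effect. ∎

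**Lemma 8.** *Suppose that every slot has an experiment $G'$ of price $O_K(\bar\kappa_v\overline W_v)$, such that the rows of $G'_w$ lie in $V_w$ for inner $w$, and $\|y(G'_w-X_w)\|_w\lesssim\kappa_w\|y\|_v$ on $V_v$. At the root, assume $G'_w\le2X_w$ instead. Replace each slot by $(1-\lambda)X+\lambda G'$, as long as the sum of $\kappa$ so far is at most $K$. The resulting family is smooth for $\sigma$ with radius $1/K$. For $0\le\lambda\le1/K$ its matrix at a node $v$ is $(1\pm K\lambda)M_v$, and the experiments $G'$ have total price $O_K(\lambda)$. The bound on the sum of $\kappa$ is exceeded with negligible probability.*

*Proof.* The last assertion follows from Lemma 7(a), by iterating Markov's inequality. Each $X_w$ is a contraction from $\|\cdot\|_v$ to $\|\cdot\|_w$. So for complex $\lambda$, the density of any row of the perturbed product differs from 1 by at most $\exp(K|\lambda|\sum\kappa)-1$. The total price is $O_K(\lambda\,\mathbb E\sum\kappa_w\overline W_v)=O_K(\lambda)$. ∎

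## 4 Lower Bound from Legal Experiments

A stretch need not be implementable. We show that stretches nevertheless change the value very little, however often they are used.

**The rank hierarchy.** Choose precisions $B_0\le B_1\le\dots\le B_n$, each $C$ times the previous one. Let $\mathcal C_k$ consist of the trees of actions with $s_{k+1}(M_v)\ge2^{-B_k}p_v$ at every inner node other than the root. Then $\mathcal C_n$ consists of single steps, and $\mathcal C_0$ contains all strategies.

Take $\sigma\in\mathcal C_{k-1}$, and cut it whenever the product since the last cut violates the condition of $\mathcal C_k$. Round each such product to rank $k$. By tameness this is a negligible relative change. Thus *$\sigma$ is a $k$-tree whose steps belong to $\mathcal C_k$.*

**Lemma 9.** *Let a legal experiment from the initial mode have level $\Delta\le1/K$. If it ends outside $\mathsf{done}$ with probability $f$, then $\mathsf{val}\le(1+K\Delta)f$.*

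*Proof.* It suffices to lower the level by $\delta_0$ at the expense of a factor $1+K\delta_0$. Roundings are easy to remove, since a strategy makes at most $H$ steps in expectation and fails with probability at least $1/H$.

Split each stretch into steps of size $\delta_0$. With $A_t=U+t(U-U')$ we have
$$A_{t+\delta_0}=A_t+\tfrac{\delta_0}{1+t}(A_t-U'),\qquad|A_t-U'|\le2A_t.$$
Call the experiments produced by the last such step *new*. Form the classes $\mathcal C_k$ with both old and new experiments as actions.

*Claim.* For $\sigma\in\mathcal C_k$ and any positive prior there is $\sigma'$ with $|\sigma'-\sigma|\le3\rho\sigma$, such that $\sigma+\lambda(\sigma'-\sigma)$ can be implemented for all $\lambda\in[\eta_k,1]$. Here $\eta_k=K^{n-k+1}\delta_0$. Under the prior, the implementation uses at most $1-4^{k-n}$ times as many new steps as $\sigma$ in expectation, up to a negligible term.

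For $k=n$ and a new step $A$, take $\sigma'=A+\rho(U'-A)$. For $\lambda\ge\delta_0/\rho$ we obtain a mixture of old experiments. For an old step take $\sigma'=\sigma$.

Now let $\sigma\in\mathcal C_{k-1}$, viewed as a $k$-tree. Use slots of length two, with a uniformly random parity. The variant of a slot replaces its first step by the experiment given by the claim, for the prior conditioned on the starting node. The second step is unchanged, so the rows of $X'_w$ lie in $V_w$.

The price has two parts, each normalized to have expectation at most $1/2$. The first counts new steps, weighted by the prior. For the second, group the leaves by their mode and by $M_v/p_v$ up to a factor 2, and charge each leaf the reciprocal of the probability of its group. Negligible denominators are rounded up. An auxiliary experiment pays for every step that it replays. As advice we use the tails and subtrees of $\sigma$ itself, which is possible by Lemma 6(a).

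Apply Lemma 8 with $G'=(X'+G)/2$. The slot $(1-\lambda)X+\lambda G'$ can be implemented for $\lambda\ge2\eta_k$. Each step of $\sigma$ is the first of its slot with probability $1/2$. So for $\lambda\le1/K$ the expected number of new steps is multiplied by at most
$$1-\tfrac12\,4^{k-n}+K\lambda\le1-4^{k-1-n}.$$

A quit occurs at a leaf $v$. Its matrix is at most a constant times $M_v/p_v$ times the probability with which it is charged. Relabel it as a random leaf of the same group, chosen according to $\mathbb P$. By the price bound, this adds at most $K\lambda M_v$ to each leaf $v$. Apply Lemma 3 with a small enough radius $1/K$, relabel the quits, and take $\sigma'=A^-$. The required experiments are mixtures of $A^+$ and $A^-$. This proves the claim.

For $k=0$ and $\lambda=\eta_0$, the failure probability grows by a factor at most $1+\eta_0$, and the number of new steps shrinks by a factor $1-4^{-n}$. After $CB$ repetitions that number is negligible, and we replace the remaining new steps by termination. ∎

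## 5 Approximating $\mathsf{optCost}$

By Lemma 9, it suffices to find a legal experiment of small level that is almost as good as every strategy. We construct small convex sets of legal experiments that imitate $\mathcal C_n,\mathcal C_{n-1},\dots,\mathcal C_0$ in turn.

### 5.1 Menus

A *menu* consists of a list of matrices $M_j$ with modes, a convex set of vectors $p$ for which $(p_jM_j)$ is legal, and a convex subset called the *core*. It comes with an optimization routine. Given a linear objective and a precision, the routine returns a point of the menu that is as good as every point of the core, up to that precision. An experiment is *offered* if it is a garbling of a point of the core.

We build new menus from bounded nonnegative multiples of points of old menus, subject to linear constraints. The new core uses core points and allows a negligible violation. The new menu uses menu points and allows twice that violation. Its routine is the ellipsoid method [9], applied to the Lagrangian dual with violations penalized. The number of calls to the old routines is polynomial in the dimension and the number of bits.

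A *weight* $\omega$ is, in each mode, a minimum of finitely many nonnegative linear functions of a matrix, with coefficients at most $2^{CB}$. Put $\omega(A)=\sum_o\omega(A_o)$. Garbling cannot decrease the weight. Merging labels that have the same minimizing function preserves it, and we use this to keep explicit experiments small.

A class is *covered at rate $\eta$* if, given a mode and a weight $\omega$, we can compute a menu and an explicit legal experiment $\tau$ with the following property:

> If $\sigma$ belongs to the class and $\omega(\sigma)\le1$, then $\omega(\tau)\le K$ and $(1-\eta)\sigma\oplus\eta\tau$ is offered.

We call $\tau$ the *interruption*. A cover of a class also covers the garblings of its members.

Each construction below takes a parameter $\delta$ and raises the level by at most $\delta$. If it has several stages, we divide $\delta$ among them. We write $L$ for quantities bounded by $(K/(\eta\delta))^{\mathrm{poly}(n)}$. For inputs of size at most $L$, each construction and its routine make at most $L$ calls to the given covers and menus. Their remaining work is polynomial in $L$ and the requested number of bits.

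**Lemma 10.** *Given a menu and a weight, we can compute a new menu and an experiment $\tau$ with $\omega(\tau)=O(1)$, as follows. Suppose that $A^\pm$ are offered, $\omega(A^\pm)\le1$, and $\sigma=(1+\alpha)A^+-\alpha A^-$ is tame, where $0\le\alpha\le\eta\delta/K$. Suppose that each label has $\sigma_o=0$ or $|A^-_o-\sigma_o|\le\sigma_o/2$. Then the new menu offers $(1-\eta)\sigma\oplus\eta\tau$. The length of its list is at most $L$, and does not depend on the old list.*

*Proof.* Group the normalized tame matrices of each mode up to a factor 2, with representatives $M$. For each $M$ and each non-negligible dyadic $q\le1$ with $q\,\omega(M)\le8$, consider the *events*
$$E=\sum_j g_jM_j\le8qM,\qquad 0\le g\le p,\quad\omega(p)\le1.$$
Compute events $E_1,\dots,E_{n^2}$ such that every event from the core is a combination of them with coefficients in $[-2,2]$, up to negligible error. To do so, start with negligible multiples of the unit matrices, and exchange an element whenever this doubles the determinant [2].

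The experiment $\tau$ picks a triple $(M,q,i)$ uniformly and runs the experiment that contains $E_i$. On that event it outputs the label $(M,q)$. It merges its other outcomes by their minimizing functions. Its weight is $O(1)$.

Apply Lemma 2 to the normalized outcomes of $\sigma$ in each group. A subfamily of mass at most $q$ is $(1+\alpha)$ times an event of $A^+$, minus $\alpha$ times an event of $A^-$. So, apart from negligible mass,
$$\sigma_o/|\sigma_o|=\sum_ia_iE_i/q,\qquad|a_i|\le C,$$
where $q$ belongs to the layer of $o$. Round the $a_i$ randomly and without bias to multiples of $\eta\delta/K$. This splits $\sigma_o$ into multiples of matrices from a fixed list. Let $A$ be the result for $(1-\eta)\sigma\oplus\eta\tau$. Merging the pieces recovers that experiment.

We show that $A$ is a stretch. For an experiment $X$ with the labels of $\sigma$, let $\Psi(X)$ be the following garbling of $(1-\eta)X\oplus\eta\tau$. A label with $\sigma_o\ne0$ is relabelled according to the rounding probabilities. Labels with $\sigma_o=0$ are grouped by $A^-_o$, and each group is sent to the label $(M,q)$ that matches its total mass. Then
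$$A=(1+\alpha)\Psi(A^+)-\alpha\Psi(A^-)+Z^+-Z^-.$$
Here $Z^+$ and $Z^-$ move the positive and negative parts of the rounding errors, which are multiples of the $E_i$, from the labels $(M,q)$ to the list labels. They remove equal amounts from each $(M,q)$, because the rounding is unbiased. Put
$$U=\Psi(A^+)+\frac{Z^+}{1+\delta},\qquad U'=\Psi(A^+)+\frac\alpha\delta\bigl(\Psi(A^-)-\Psi(A^+)\bigr)+\frac{Z^-}\delta.$$
Each $E_i$ is present with coefficient at least $\eta/K$, and we move only a small fraction of it. So $U$ and $U'$ are garblings of mixtures of $A^\pm$ and the experiments used in $\tau$. We have $A=U+\delta(U-U')$.

We also have $|U-U'|\le U$. On a list label all changes are small relative to its matrix. On a label $(M,q)$ the group sent there is at most $2\sum E_i$, and its coefficient is $O(\alpha/\delta)$.

The new menu consists of all experiments on the list that have such a representation. These conditions are linear. ∎

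**Corollary 1.** *Fix $\omega$, and let $\mathcal D$ be covered at rate $\eta\le\delta/K$. Suppose that every $\sigma\in\mathcal C$ with $\omega(\sigma)\le1$ has a smooth family of radius $1/K$, whose members for $\lambda\in[\eta,1/K]$ lie in $\mathcal D$. Suppose that they have weight $O(1)$ for a fixed assignment of linear functions to labels. Then we obtain a cover of $\mathcal C$ for $\omega$ at rate $K\eta/\delta$.*

*Proof.* Add the interruption $\tau$ to the menu of $\mathcal D$. The family $(1-\lambda)\sigma_\lambda\oplus\lambda\tau$ is smooth with radius $1/K$, and it is offered for $\lambda\ge\eta$. Apply Lemmas 3 and 10, with $\omega$ rescaled. ∎

**Lemma 11.** *Given at most $L$ menus and $h\le L$, the trees of depth at most $h$ of offered experiments are covered at any rate $\eta\le1/K$.*

*Proof.* Define weights backwards, starting with $\omega_h=\omega$. Take a multiplicative net of normalized tame matrices with accuracy $1/(4h)$. At each net point, find the menu point with the least expected $\omega_{t+1}$, and record the resulting linear function. Let $\omega_t$ be the minimum of these functions and $\omega_{t+1}$. Then
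$$\omega_t(M)\le(1+1/h)\sum_o\omega_{t+1}(MA_o)$$
for every offered $A$. Each linear function of $\omega_t$ is realized by an explicit continuation. In particular, the first $t$ steps of a tree of weight at most 1 have $\omega_t$-weight at most 3.

Now go forwards. After each outcome of the current menu, allow any given menu, any of the continuations, or doing nothing. Compress the result by Lemma 10, with $\alpha=0$, rate about $\eta/h$, and weight proportional to $\omega_{t+1}$. Follow each interruption by its continuations. The interruptions then form a fixed mixture of weight $O(1)$. We write all $h$ stages as a single linear system over the given menus, so the routines do not nest $h$ times. ∎

### 5.2 Long trees with resets

From now on resets are explicit experiments, rounded to have rank exactly $k$.

**Intuitive proof idea.** After a reset, the accumulated product is an invertible map $x$ between two known $k$-dimensional spaces. It moves by right multiplication, possibly in tiny steps. Noise inserted once on the left commutes with all these steps, and makes the value a smooth function of $x$. It is then enough to conserve the flow of probability against polynomials of low degree.

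**Lemma 12.** *Take at most $L$ menus and at most $K$ resets. Consider the $k$-trees in which each step is an offered experiment followed, depending on its outcome, by a reset or by stopping. This class is covered at any rate $\eta\le1/K$.*

*Proof.* Here and in Lemma 13, a leaf $v$ has price $\omega(M_v)/p_v$, and inner nodes are free. The price of an auxiliary experiment from $M$ is the sum of $\omega(MA_o)$ over its quits. Add the incoming reset to the data of a cell, so that $V_v=V_c$ depends only on the cell.

*Arrows.* An *arrow* between cells $c,c'$ of one window is an explicit transfer $S$ with rows in $V_{c'}$, with $M_cS\le2M_{c'}$, and with price at most $40\overline W$. We view it as a map $V_c\to V_{c'}$. Doing nothing is an arrow. So is the product of two arrows, if we run it with probability $1/4$ and otherwise finish.

We maintain finishing experiments for some cells. For each pair of these cells we maintain a basis of the maps $V_c\to V_{c'}$, consisting of arrows and negligible maps. Let $E_{c,c'}$ be the set of its combinations with coefficients in $[-1,1]$. Whenever an arrow, or a quarter of a product of two basis elements, has a coefficient larger than 2 in absolute value, we exchange it into the basis. This doubles a volume, so it happens at most $K$ times. We may therefore assume
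$$I\in2E_{c,c},\qquad E_{c,c'}E_{c',c''}\subseteq CE_{c,c''}.\tag{6}$$
Coordinates always refer to these bases.

*Frames.* Fix a cell $c_0$. Call $x:V_{c_0}\to V_c$ *regular* if $x\in KE_{c_0,c}$ and $x^{-1}\in KE_{c,c_0}$. A *frame* is a part of the tree that starts with the reset $R$ into a node $v\in c_0$, and ends at leaves or just before resets. We require that
$$x_z=(p_v/p_z)X_{v,z}$$
is regular at every node $z$ where the frame plays a step.

The *$\lambda$-version* of a frame runs, with probability $\lambda$, a uniformly chosen basis arrow $S_i$ of $E_{c_0,c_0}$ just after $R$. If the chosen element is a negligible map, it finishes. This inserts the factor $\bar x=(1-\lambda)I+\lambda k^{-2}\sum S_i$. We construct a menu that offers the $\lambda$-versions of all frames.

*The program.* Take a grid on the regular maps, with the bound $K$ doubled. For each grid point $x$, the variables choose nonnegative multiples of menu points. Their outcomes $M_j$ can be used in two ways.

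- They can be output, with matrix $R\bar xxM_j$.
- They can be merged and followed by a reset $R'$. This moves the flow to $xP$, where $P=\sum_jt_jM_jR'$. We require $xP$ to be regular with bound $4K$. The quits of $R'$ are output.

By Carathéodory's theorem we may assume that each merge uses at most $n^2$ indices. The initial flow is a narrow Gaussian around $I$, restricted to the grid. The total flow is at most $2^{CB}$.

In every cell, we require that inflow and outflow agree on the test functions
$$J(x)\cdot(\text{a monomial of degree at most }h\text{ in }x^{-1}),$$
up to an error $2^{-\mathrm{poly}(h)}$. Here $J(x)$ is the Jacobian of $Z\mapsto Zx^{-1}$, and $h=\mathrm{poly}(K/\lambda)$.

There are at most $L$ constraints. The merges form a continuum of columns, but finding the best one is a polynomial optimization problem in $\mathrm{poly}(n)$ variables. Such a problem can be solved to any precision in time polynomial in $h^{\mathrm{poly}(n)}$ and the number of bits [19].

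*Every solution is legal.* Fix bounded linear payoffs for the output labels, and include one unused label of each mode. Let $F_c(Z)$ be the infimum of the payoff from the matrix $Z$, over finite trees of menu points and resets. This function is defined for signed $Z$ as well. It is homogeneous and superadditive, it is $O(|Z|)$, and it satisfies the Bellman inequalities.

Let $\Xi$ be a centered Gaussian map of width $\lambda/K$, and put $\widetilde F_c(x)=\mathbb E\,F_c(R(\bar x+\Xi)x)$. This function satisfies the Bellman inequality for every move of the program. If $\phi$ is the density of $\Xi$, then
$$\widetilde F_c(x)=J(x)\int F_c(RZ)\,\phi(Zx^{-1}-\bar x)\,dZ.$$
By (6) we may restrict $Z$ to $KE_{c_0,c}$, with negligible error. The exponent of $\phi$ is then a quadratic polynomial in $x^{-1}$, bounded by $K/\lambda^2$. Taylor expansion shows that $\widetilde F_c$ is negligibly close to a combination of test functions, with coefficients at most $2^{\mathrm{poly}(h)}$.

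Sum the Bellman inequalities over the flow. This shows that the payoff of the outputs is at least the average of $\widetilde F_{c_0}$ over the initial flow, up to a negligible term.

A legal strategy achieves this average. For $x$ drawn from the initial flow, (6) gives $(\bar x+\Xi)x=\bar x+\sum\zeta_iS_i$. Up to negligible terms, $\mathbb E\zeta_i=0$ and $|\zeta_i|\le\lambda/k^2$. If no arrow was run, draw $(\Xi,x)$ from its law. If $S_i$ succeeded, draw it from that law multiplied by $1+k^2\zeta_i/\lambda$. The conditional matrix is then $R(\bar x+\Xi)x$, and we continue near-optimally.

Thus for every payoff some legal strategy is as good as the solution. By separation, the solution is negligibly close to a legal experiment.

*Every frame is offered.* Let $\Xi'$ be a much narrower truncated Gaussian, and replace each $x_z$ by $(I+\Xi')x_z$. For each value of $\Xi'$ the flow is conserved exactly.

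Now replace the law of $(I+\Xi')x_z$ by its restriction to the grid. By (6), each test function, before and after a move of the frame, is holomorphic and bounded by $2^{\mathrm{poly}(h)}$ on a complex ball of radius $1/K$ around $x_z$. The width of the law in any direction is within a factor $K$ of that of $\Xi'$. Choose this width, and then the mesh, as small inverse polynomials in $h$. By Taylor expansion and Poisson summation, passing to the grid then changes each integral by less than the allowed error. Since $\mathbb E\Xi'=0$, merging the outputs gives the $\lambda$-version of the frame.

*Few frames suffice.* Call an inner node $z$ *known* if its cell has a finishing experiment and the following holds when its depth is at least 2. For every antichain of descendants $z'$ that lie in one cell $c'$ of its window, $\sum X_{z,z'}$ belongs to $CE_{c,c'}$, where $c$ is the cell of $z$.

Suppose that $v\in c_0$ and all its descendants are known. Start a frame at $v$, and end it at the first later node $z$ such that:

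1. $z$ is a leaf, or lies in another window; or
2. the probability of a later visit to $c_0$ is less than $1/2$; or
3. $x_z\notin KE_{c_0,c}$.

Before this, $x_z$ is regular. Indeed, the tail $S$ from $z$ to $c_0$ lies in $CE_{c,c_0}$. By (1), $x_zS$ is within $O(\rho)$ of $rI$ for some $r\in[1/2,1]$. The Cayley–Hamilton theorem and (6) then bound $x_z^{-1}=S(x_zS)^{-1}$.

Ending 3 has probability at most $1/2$. To see this, fix a cell, a coordinate and a sign. Apply the definition of a known node to the first nodes at which that signed coordinate of $x_z$ exceeds $K$. Their total probability is at most $C/K$, and we take a union bound.

Ending 1 occurs at most $K$ times on a path. After ending 2, the cell $c_0$ is never visited again with probability at least $1/2$. So $K$ frames suffice, except with negligible probability.

Play the first two steps directly, and replace all later frames by their $\lambda$-versions. Since $M_vS_i\le3M_v$, this is a smooth family of radius $1/K$. Its quits have price $O_K(\lambda)$. For $\lambda\ge\eta\delta/K$ its members are trees of depth $K$ over the given menus and the frame menus for the two parameters $\eta\delta/K$ and 1. Lemma 11 and Corollary 1 now give the cover.

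*Making every node known.* For each cell $c$, cover these trees of depth $K$ by Lemma 11. As weight use the least price, from $M_c$, of stopping or of applying an available finishing experiment, divided by $C\overline W$. Search the menu for a finishing experiment, and for an arrow with a coefficient larger than 2 in absolute value. These are linear problems. Repeat until nothing changes, which takes at most $K$ rounds.

At the end every node $z$ of every tree is known, by induction from the leaves. Indeed, the frames below $z$ involve only its descendants. The family above therefore gives a finishing experiment for $z$. For each antichain it also gives a family of arrows, whose coefficients are at most 2 because the search has ended. Their matrices are polynomials of degree at most $K$ in $\lambda$. Extrapolating to $\lambda=0$ as in Lemma 3 bounds the coefficients of $\sum X_{z,z'}$. ∎

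### 5.3 Lowering the rank

For a class $\mathcal A$, let $\mathcal A^*$ be the class of $k$-trees with steps in $\mathcal A$. Given at most $K$ resets, let $\mathcal A^\circ$ be the class of $k$-trees in which steps from $\mathcal A$ alternate with resets. Both classes include the garblings of their members.

**Lemma 13.** *If $\mathcal A$ is covered at rate $\eta\le\delta/K$, then (a) $\mathcal A^\circ$ and (b) $\mathcal A^*$ are covered at rate $K\eta/\delta$.*

*Proof.* We use slots of length one, with $X'=X$. We keep a table of explicit advice. It has at most one finishing experiment for each cell, and at most one $\kappa$-good transfer for each $(c,c',\kappa)$ with $\kappa$ dyadic. The constants in the definition of good are fixed at a sufficiently large multiple of those in Lemma 6(a). Assume first that the table contains the advice needed for $\sigma$.

*Diverting interruptions.* For each $(c,c',\kappa)$, add up the quantities bounded in (T1)–(T3) and (T5), each divided by its bound, and add the entries of $S[\mathbf 1]$. Define the weight of a matrix as its least contribution to this sum, if we may declare success, quit, or first append an entry of the table. Cover $\mathcal A$ for this weight divided by $K$.

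By Lemma 6, the step at $z$ has weight at most 1 when $t(z,c')\le\min(\kappa,\rho)$. So we can play this step with probability $1-\eta$, and otherwise suffer an interruption. Followed by its best continuations, the interruption is a transfer $J$ to $c'$. It has norm at most $K$, and satisfies (T1)–(T3) and (T5) with parameter $K\kappa$. Mixing $J$ with probability $1/K$ into a good transfer leaves that transfer good. By linearity, (2) therefore also holds for loops with one factor $J$.

Likewise, for each cell we cover $\mathcal A$ for the least price of finishing, divided by $C\overline W$. This lets us play any step with an interruption that finishes, at price $O_K(\overline W)$. At nodes with $\bar\kappa_v>1/K$ we take this interruption as $G'$. At the other nodes we divert the interruption to the cell $c^-$ of the parent $u$.

Interruptions are explicit, so we can raise their rate from $\eta$ to any $\lambda\ge\eta$.

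*The family in case (a).* Reset steps are left unchanged. At any other node $v$, the edge $X_{u,v}$ is a reset. As in Lemma 6(a), it is an $O(a_u)$-good transfer from $c^-$ to $c$. After an interruption we apply this reset and try the step again. This defines $G'$.

For $y\in V_v$, the vector $yJX_{u,v}$ lies in $V_v$. By (2) it has the same image as $y$ under $\Pi$, up to $O_K(a'_v)$. Since $\Pi$ is close to the identity on $V_v$, we get $yJX_{u,v}=y+O_K(a'_v\|y\|)$. So Lemma 8 applies.

Along a path, the errors of the interruptions that actually occur are each at most $1/2$. Their sum is $O(B)$, except with negligible probability. So the members of the family are $k$-trees for precision $CB$. They belong to the class of Lemma 12, with the explicit continuations appended to the menus. Call this class $\mathcal D$.

*The family in case (b).* Take $G'=JS'G$, with $S'$ and $G$ from Lemma 7. Since $G$ begins with $R$, (2) shows that the factor $JS'$ costs only $O_K(a'_v)$.

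Inside the trials of $G$ we also play the steps of $\sigma$ through the menus. Their interruptions are diverted to $c^-$ and count as unmarked labels. The trials remain good. Marked outcomes are multiplied by known powers of $1-\eta$, which we absorb into their masses. Thus Lemmas 7 and 8 apply.

For $\lambda\ge\eta$ there are at most $CB/\eta$ steps between consecutive resets, except with negligible probability. Call these pieces *rounds*. Their class $\mathcal R$ is covered at any rate, by Lemma 11. We repeat each reset where necessary, so that a round ends with a reset and is followed by another. By (2) this does not affect the estimates.

Consider a *segment*, which runs from the start of one copy of $G$ to the start of the next. We claim that it belongs to $\mathcal R^\circ$. In each trial, merge all labels outside the support of the estimator, or outside the shell, into one label. Except with negligible probability, at most $CB^3$ labels remain unmerged in the whole of $G$. After normalization each contributes a factor $\Pi+O(B^2\rho)$. A merged label contributes $\Pi+O(qB^2\rho)+O_K(a)$, where $q$ is the mass of the support and $a$ is the cost of the trial. So the product stays within $1/2$ of $\Pi$, which proves the claim.

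Next, garble each segment so that only its final node of $\sigma$ is remembered. By Lemma 7(b), it differs from the corresponding part of $\sigma$ by small factors. As in case (a), their errors sum to $O(B)$ along a path, except with negligible probability. So the members of the family lie in
$$\mathcal D=(\mathcal R^\circ)^\circ.$$
Two applications of part (a) cover $\mathcal D$ at rate $\eta$. For this we cover $\mathcal R$ at a smaller rate, which requires no better cover of $\mathcal A$.

In both cases Corollary 1 gives the required cover.

*Computing the advice.* Start with the empty table. Any table defines menus, resets and a class $\mathcal D$ as above. For each missing entry, cover $\mathcal D$ for the weight that expresses the conditions on that entry. Search the menu for a garbling that satisfies them, and add it if there is one. Repeat until nothing is added. This takes at most $K$ rounds.

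We show by backward induction on the depth that the final table contains the advice for every $\sigma$. Let $t=t(z,c')\le\rho$, and simulate the tail from $z$ to $c'$ with $\lambda=\eta$. In the first two steps, divert interruptions to $c'$, or finish them if the current node has cost above $\rho$. In later steps use $G'$. On leaving the window, finish. All advice used here belongs to nodes deeper than $z$.

By the estimate in Lemma 8, the later steps change the tail by $O_K(\eta\,\mathbb E\sum\kappa)$, in norm and in price divided by $\overline W$. This is at most $t$, because $K\eta\le\lambda_0$. The diverted interruptions add $O_K(\eta t)$ to the parameter, by Lemma 6, and $O_K(\eta)$ to the constant in (T2) and the error in (T4). So the simulation is $O(t)$-good, with constants that do not depend on those of the table. It belongs to $\mathcal D$, so the search would have found the entry.

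In the same way, simulating the whole subtree of $z$ has price at most $(2+K\eta)\overline W_z$. This gives its finishing experiment. ∎

### 5.4 Approximation algorithm

**Algorithm 1.** *Input:* a POMDP with positive costs, and $\epsilon>0$.

1. Construct the system and $\xi$ by Lemma 1.
2. Set $\delta=\epsilon/K$, $\eta_0=\epsilon/K$, and $\eta_k=\eta_{k-1}\delta/K$ for $1\le k\le n$.
3. Cover $\mathcal C_n$ at rate $\eta_n$ by the mixtures of actions, with an action of least weight as the interruption.
4. For $k=n,\dots,1$, obtain a covering procedure for $\mathcal C_{k-1}$ at rate $\eta_{k-1}$ from Lemma 13(b).
5. For each dyadic $f\in[1/(2H),2]$, cover $\mathcal C_0$ for the weight "mass outside $\mathsf{done}$, divided by $f$". Minimize that mass over the menu.
6. Return the least mass found, divided by $\xi$.

**Correctness and running time.** Every experiment found has level at most $n\delta$. By Lemma 9, its mass outside $\mathsf{done}$ is at least $(1-\epsilon)\mathsf{val}$.

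Conversely, take $f$ with $\mathsf{val}<f\le2\,\mathsf{val}$. Near-optimal strategies have weight at most 1. So the menu offers an experiment whose mass outside $\mathsf{done}$ is at most $\mathsf{val}+K\eta_0f\le(1+\epsilon)\mathsf{val}$.

In Lemma 13 the rate grows by a factor $K/\delta$ that does not depend on the rate itself. Hence $1/\eta_n\le N^{\mathrm{poly}(n)}$, and $L\le N^{\mathrm{poly}(n)}$ at every rank. Lemma 10 bounds the length of each list independently of the lists below it. The routines nest to depth $O(n)$, and each layer multiplies the work by $L^{O(1)}$. The total time is $N^{\mathrm{poly}(n)}$. Since $N\le\mathrm{poly}(|G|,2^n,1/\epsilon)$, rescaling $\epsilon$ gives our main result.

**Theorem 1.** *Let $G$ be a POMDP of width $n$ with positive integer costs, with all numbers in binary, and let $0<\epsilon<1$. In deterministic time $(|G|/\epsilon)^{\mathrm{poly}(n)}$ we can decide whether $\mathsf{optCost}$ is finite and, if it is, compute a number $x$ with*
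$$\mathsf{optCost}\le x\le(1+\epsilon)\,\mathsf{optCost}.$$

**Corollary 2.** *For POMDPs with positive costs, multiplicative approximation of the value $\mathsf{optCost}$ is EXPTIME-complete, both for fixed $\epsilon$ and for $\epsilon$ given in binary. For every fixed width it has an FPTAS.*

*Proof.* The upper bounds follow from Theorem 1. Any multiplicative approximation tells whether $\mathsf{optCost}$ is finite. This is the almost-sure reachability problem, which is EXPTIME-hard [8]. ∎

**Corollary 3.** *Consider POMDPs of fixed width, with rational costs in $[0,1]$ and a discount factor $\beta<1$ given in binary. The optimal value of $(1-\beta)\,\mathbb E\sum_t\beta^tc_t$ can be approximated within $\epsilon$ in time polynomial in the input size and $1/\epsilon$.*

*Proof.* Add 1 to every cost. In each step, move with probability $1-\beta$ to a new observable target. Scale the costs to integers and apply Theorem 1. The normalized value now lies in $[1,2]$, so a relative error of $\epsilon/2$ suffices. ∎

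**Remark.** Lemma 9 shows that a strategy with almost the computed cost exists, but its proof modifies trees of enormous size. We leave open whether a succinct description of such a strategy can be computed within the time bound of Theorem 1.
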